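# Sharp Limits to the Equivalence of the Hazard Rate and Usual Stochastic Orders for Parallel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the usual stochastic order between two parallel systems controls their hazard rates. The components are independent and come from a scale family with monotone likelihood ratio, whose density is positive, continuously differentiable and regularly varying at the origin.

First, a heterogeneous system of $n\ge2$ components is compared with a homogeneous one. If the former is stochastically larger, its hazard rate is at most $K_n$ times that of the latter. We identify the best constant, and show that $1<K_n\le K_2=9/8$ and $K_n-1\sim 2^{-n}/e$. For exponentiated components, the two orders are equivalent throughout the class when all exponents are at least $3/2$. This number cannot be lowered, and no finite constant exists if an exponent is below $1$.

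Next, we treat multiple-outlier models with nested scale parameters. The orders are equivalent whenever at least two components are of the longer-lived type. With a single such component, the best constant again lies in $(1,9/8]$, but it exceeds $1$ by $(0.3238\ldots+o(1))/n^2$. The results are applied to power generalized Weibull and Burr XII components.

## 1. Introduction

A parallel system works as long as one of its components works. If the component lifetimes are $X_1,\dots,X_n$, the system lifetime is therefore the largest order statistic $X_{n:n}$. In several classical models, a comparison of the survival functions of two such systems forces the same comparison of their hazard rates. We ask where this phenomenon stops, and how much of it remains beyond that point.

### 1.1. Scale model

In the scale model, the $X_i$ are independent with distribution functions $F(\lambda_ix)$. Here $F$ is the baseline, and its density is $f$. The family has monotone likelihood ratio if $f(\lambda x)/f(\mu x)$ is increasing in $x$ whenever $\lambda<\mu$. For smooth positive $f$, this means that $xf'(x)/f(x)$ is decreasing. Monotonicity is always meant in the weak sense.

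### 1.2. Exponentiated scale model

More generally, let $X_i\sim F^{\alpha_i}(\lambda_ix)$ with exponents $\alpha_i>0$. We write
$$A=\sum_{i=1}^n\alpha_i,\qquad \lambda_{wg}=\prod_{i=1}^n\lambda_i^{\alpha_i/A}.$$

The usual stochastic order $X\ge_{st}Y$ means that $\Pr(X>x)\ge\Pr(Y>x)$ for all $x$. The stronger hazard rate order $X\ge_{hr}Y$ means that the hazard rates satisfy $r_X\le r_Y$. A positive vector is $p$-larger than another if, for each $j$, the product of its $j$ smallest entries is at most the corresponding product for the other vector.

Let $Y_i\sim F^{\alpha_i}(\lambda x)$ be independent. For $\alpha_i\ge1$, and under conditions on $F$ recalled in Section 2, Masoumifard (2019) obtained
$$\lambda\ge\lambda_{wg}\iff X_{n:n}\ge_{st}Y_{n:n}\iff X_{n:n}\ge_{hr}Y_{n:n},\tag{1}$$
together with a multiple-outlier analogue. Those conditions imply monotone likelihood ratio and regular variation at the origin. We keep only these two properties and smoothness, and call the resulting class of baselines $\mathcal L$.

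Consider the supremum of $r_{X_{n:n}}(x)/r_{Y_{n:n}}(x)$ over $F\in\mathcal L$, $x>0$ and all scale parameters for which $X_{n:n}\ge_{st}Y_{n:n}$. For $n\ge2$ we obtain the following values.

| Comparison | Supremum |
|---|---|
| Homogeneous $Y$, some $\alpha_i<1$ | $\infty$ |
| Homogeneous $Y$, $\min\alpha_i=1$ | $K_A\in(1,9/8]$, with $K_A-1\sim2^{-A}/e$ |
| Homogeneous $Y$, all $\alpha_i\ge3/2$ | $1$ |
| Nested multiple-outlier model, one longer-lived component | $M_n\in(1,9/8]$, with $M_n-1\sim0.3238\ldots/n^2$ |
| Nested multiple-outlier model, at least two longer-lived components | $1$ |

When $1<\min\alpha_i<3/2$, the bound $K_A$ still holds and (1) can fail, but we do not determine the best constant. The main step is an extremal principle: whenever the hazard rate order fails in $\mathcal L$ with exponents at least $1$, it fails by at least the same factor for Pareto components.

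## 2. Preliminaries

The class $\mathcal L$ consists of the distributions with a positive, continuously differentiable density on $(0,\infty)$ such that

**L-1.** $xf'(x)/f(x)$ is decreasing;

**L-2.** $xf'(x)/f(x)$ has a finite limit as $x\to0$.

Given L-1, condition L-2 is equivalent to regular variation of $f$ at $0$. Some statements also use

**L-3.** $xf(x)/(1-F^2(x))$ is increasing.

The following families belong to $\mathcal L$ for all positive values of their parameters:

- the power generalized Weibull distribution, $F(x)=1-\exp\{1-(1+x^c)^{1/q}\}$;
- the generalized gamma distribution, $f(x)\propto x^{\beta-1}e^{-x^c}$;
- the Burr XII distribution, $F(x)=1-(1+x^c)^{-k}$, which is the Lomax distribution when $c=1$.

Masoumifard (2019) writes $f=wh$, where $w$ is a power function and $h$ is positive, differentiable and slowly varying at $0$. With $\tilde r=f/F$, the further assumptions are that (a) $x\tilde r(x)$ decreases, (b) $x(\tilde r(x)-h'(x)/h(x))$ increases, and (c) $1-F\le-wh^2/h'$.

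**Remark 2.1.** This decomposition, with (a) and (b) alone, implies $F\in\mathcal L$ and L-3. Every generalized gamma distribution satisfies (a) and (b).

We work in logarithmic time. Put
$$G(t)=F(e^t),\qquad g=G',\qquad v=\frac gG,\qquad \rho=\frac g{1-G},\qquad m=-\frac{g'}g .$$
Then L-1 says that $m$ is increasing, and L-3 says that $m\le 2\rho G/(1+G)$. For $\mathbf t\in\mathbb R^n$, define
$$P(\mathbf t)=\prod_iG(t_i)^{\alpha_i},\qquad V(\mathbf t)=\sum_i\alpha_iv(t_i),\qquad \Psi(\mathbf t)=\frac{PV}{1-P}.$$
Thus $x\,r_{X_{n:n}}(x)=\Psi(\log(\lambda_1x),\dots,\log(\lambda_nx))$.

For $\mathbf u\in(0,1)^n$, put $o_i=u_i/(1-u_i)$ and
$$\Pi_\alpha=\prod_i(1-u_i)^{\alpha_i},\qquad W_\alpha=\sum_i\alpha_io_i,\qquad H_\alpha(\mathbf u)=\frac{\Pi_\alpha W_\alpha}{1-\Pi_\alpha}.$$
This is $\Psi$ for the Pareto baseline $1-1/x$, $x>1$, expressed through the component survival probabilities $u_i$. In both $\Psi$ and $H$, equal coordinates may be merged by adding their exponents.

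For $\gamma\ge1$ and $0<y\le u<1$, set
$$R_\gamma(u,y)=\frac{(1-yu^{1/\gamma})^\gamma}{H_{(1,\gamma)}(u,y)}
=\frac{(1-yu^{1/\gamma})^\gamma\{1-(1-u)(1-y)^\gamma\}}{(1-y)^{\gamma-1}\{u(1-y)+\gamma y(1-u)\}}.$$
For real $A\ge2$, our two constants are
$$K_A=\sup_{0<u<1}R_{A-1}(u,u),\qquad M_A=\sup_{0<y\le u<1}R_{A-1}(u,y).$$

Call $\mathbf s$ a *spread* of $\mathbf t$ if $\sum\alpha_is_i=\sum\alpha_it_i$, and $s_i<t_i$ occurs only when $t_i=\min_jt_j$. The first lemma is the extremal principle. All proofs are given in the Appendix.

**Lemma 2.1.** *Let $F\in\mathcal L$ and $\alpha_i\ge1$. Suppose $\mathbf s$ is a spread of $\mathbf t$ and $\Psi(\mathbf s)>\Psi(\mathbf t)$. Then there are $\mathbf u,\mathbf u'\in(0,1)^n$ such that*

(i) *$u_i\ge u_j$ whenever $t_i\le t_j$, and $u_i'\ge u_i$ whenever $s_i\le t_i$;*

(ii) *$\prod (u_i')^{\alpha_i}=\prod u_i^{\alpha_i}$;*

(iii) *$\Psi(\mathbf s)/\Psi(\mathbf t)\le H_\alpha(\mathbf u')/H_\alpha(\mathbf u)$.*

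The next two lemmas solve the resulting Pareto problems and estimate their values.

**Lemma 2.2.** (i) *Let $\gamma\ge1$, $0<y\le u\le u'<1$ and $u'(y')^\gamma=uy^\gamma$. Then*
$$\frac{H_{(1,\gamma)}(u',y')}{H_{(1,\gamma)}(u,y)}\le\max\{1,R_\gamma(u,y)\},$$
*and the left side tends to $R_\gamma(u,y)$ as $u'\to1$.*

(ii) *Let $n\ge2$, $\alpha_i\ge1$, $\mathbf u'\in(0,1)^n$ and $\prod(u_i')^{\alpha_i}=u^A$. Then*
$$\frac{H_\alpha(\mathbf u')}{H_\alpha(u,\dots,u)}\le\max\{1,R_{A-1}(u,u)\}.$$

**Lemma 2.3.** *For $A\ge2$ we have $1<K_A\le M_A\le9/8$, and $K_2=M_2=9/8$. As $A\to\infty$,*
$$K_A-1\sim\frac{2^{-A}}e,\qquad M_A-1\sim\frac{c_0}{A^2},\qquad\text{where } c_0=\max_{L>0}\frac{L^2}{2(e^L-1)}=0.3238\ldots$$

## 3. Comparison of $X_{n:n}$ from heterogeneous and homogeneous samples

In this section $n\ge2$, and the two samples consist of independent variables $X_i\sim F^{\alpha_i}(\lambda_ix)$ and $Y_i\sim F^{\alpha_i}(\lambda x)$. The closest earlier results are as follows.

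- For exponential components, Dykstra et al. (1997) proved $X_{n:n}\ge_{hr}Y_{n:n}$ when $\lambda$ is the arithmetic mean of the $\lambda_i$. Khaledi and Kochar (2000) reached the geometric mean.
- Balakrishnan and Zhao (2013) treated gamma components of shape at most $1$. Balakrishnan et al. (2015) treated generalized exponential components.
- Khaledi et al. (2011) studied general scale models through conditions on $\tilde r$. Haidari et al. (2019, 2020) compared systems with exponentiated generalized gamma components.
- Masoumifard (2019, Lemma 2.1) obtained (1) under (a)–(c). The conditions were verified there for power generalized Weibull baselines with $q\le1$ and generalized gamma baselines with $\beta\le c$.

The first equivalence in (1) is thus essentially known. We are not aware of an earlier sharp bound on the failure of the second.

**Theorem 3.1.** *Let $F\in\mathcal L$ and $\alpha_i\ge1$ for all $i$. Then $X_{n:n}\ge_{st}Y_{n:n}$ if and only if $\lambda\ge\lambda_{wg}$. In that case,*
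$$r_{X_{n:n}}(x)\le K_A\,r_{Y_{n:n}}(x)\le\tfrac98\,r_{Y_{n:n}}(x),\qquad x>0.$$
*For each exponent vector with $\min\alpha_i=1$, the constant $K_A$ is best possible, even among Lomax baselines.*

In particular, in the ordinary scale model, (1) fails within $\mathcal L$ for every $n\ge2$. The relative excess of the hazard rate is nevertheless exponentially small in $n$, uniformly in the baseline, the scale parameters and time. Either of two extra assumptions removes the excess.

**Theorem 3.2.** *Let $F\in\mathcal L$. The equivalence (1) holds in each of the following cases:*

(i) *all $\alpha_i\ge3/2$;*

(ii) *all $\alpha_i\ge1$, and L-3 holds.*

*If $n=2$ and $\alpha_1=\alpha_2<3/2$, then for every Lomax baseline with $k<1$ there are scale parameters for which (1) fails.*

By Remark 2.1, part (ii) contains Lemma 2.1 of Masoumifard (2019), without assumption (c).

### 3.1. Power generalized Weibull distribution

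The earlier result for this family needs both $q\le1$ and $\alpha_i\ge1$. The first restriction can be dropped. Once it is dropped, the second is necessary.

**Theorem 3.3.** *If all $\alpha_i\ge1$, then (1) holds for every power generalized Weibull baseline. If some $\alpha_i<1$, then $r_{X_{n:n}}(1)/r_{Y_{n:n}}(1)$ is unbounded as $q$ and the scale parameters vary subject to $\lambda=\lambda_{wg}$, although $X_{n:n}\ge_{st}Y_{n:n}$ throughout.*

### 3.2. Burr XII distribution

**Theorem 3.4.** *Fix an exponent vector with $\min\alpha_i=1$. For a Burr XII baseline, (1) holds for all scale parameters if and only if $k\ge1$.*

**Remark 3.1.** Integrating the bound of Theorem 3.1 gives, under its assumptions,
$$\Pr(X_{n:n}>x+z\mid X_{n:n}>x)\ge\left(\frac{1-F^A(\lambda_{wg}(x+z))}{1-F^A(\lambda_{wg}x)}\right)^{K_A},\qquad x,z>0.$$

**Example 3.1.** Let $F(x)=1-(1+x)^{-1/2}$, $\alpha=(1,1)$ and $(\lambda_1,\lambda_2)=(288,9800)$. Take $\lambda=\lambda_{wg}=1680$. At $x=1$, the component survival probabilities are $1/17$ and $1/99$ in the first system, and $1/41$ in the second. Although $X_{2:2}\ge_{st}Y_{2:2}$,
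$$r_{X_{2:2}}(1)=0.49417\ldots>0.49353\ldots=r_{Y_{2:2}}(1).\qquad\square$$

**Example 3.2.** Condition L-1 cannot be weakened to (a). For $N\ge3$, choose a smooth decreasing $v$ that equals $N$ on $(-\infty,-1]$ and $e^{-t}$ on $[-1+1/N,\infty)$. Put $G(t)=\exp(-\int_t^\infty v)$. Then (a) and L-2 hold.

Take $\alpha=(1,1)$, $(\lambda_1,\lambda_2)=(e^{-1},e)$ and $\lambda=1$. Concavity of $\log G$ gives $X_{2:2}\ge_{st}Y_{2:2}$. Neither $\Psi(0,0)$ nor $G(1)$ depends on $N$, whereas $\Psi(-1,1)\ge Ne^{-1-e}G(1)\to\infty$. $\square$

## 4. Comparisons in the multiple-outlier model

For two arbitrary heterogeneous systems, the $p$-larger order does not give the hazard rate order, even with Weibull components (Masoumifard, 2019, Example 4.1). We therefore consider two types of components. Let $1\le p\le n-1$. The first system has $p$ components with distribution $F(\lambda x)$ and $n-p$ with distribution $F(\lambda^*x)$. The second has $\mu,\mu^*$ in place of $\lambda,\lambda^*$. Components are independent, and
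$$\lambda\le\mu\le\mu^*\le\lambda^*.\tag{2}$$
Under (2), the first vector of scale parameters is $p$-larger than the second exactly when
$$\lambda^p(\lambda^*)^{n-p}\le\mu^p(\mu^*)^{n-p}.\tag{3}$$

For exponential components, Zhao and Balakrishnan (2012) showed that (3) is equivalent to both orders. Masoumifard (2019, Lemma 2.3) extended this to baselines satisfying (a)–(c). Related likelihood ratio comparisons appear in Kochar and Torrado (2015). Within $\mathcal L$, an extra condition on the baseline is needed only when $p=1$.

**Theorem 4.1.** *Let $F\in\mathcal L$ and assume (2). Then $X_{n:n}\ge_{st}Y_{n:n}$ if and only if (3) holds. Moreover:*

(i) *If $p\ge2$, or if L-3 holds, then (3) is also equivalent to $X_{n:n}\ge_{hr}Y_{n:n}$.*

(ii) *If $p=1$, then (3) implies*
$$r_{X_{n:n}}(x)\le M_n\,r_{Y_{n:n}}(x)\le\tfrac98\,r_{Y_{n:n}}(x),\qquad x>0.$$
*For every $n\ge2$, the constant $M_n>1$ is best possible, even among Lomax baselines.*

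By Lemma 2.3, allowing one outlier in the reference system changes the worst relative excess from order $2^{-n}$ to order $n^{-2}$.

## Appendix

Let $F\in\mathcal L$. We first record standard consequences of the log-concavity of $g$. Since $g(t)=\int_t^\infty mg=-\int_{-\infty}^tmg$ and $m$ increases, we have $\rho\ge m\ge-v$. Hence
$$v'=-v(v+m)\le0,\qquad \rho'=\rho(\rho-m)\ge0.\tag{4}$$
By L-2 and l'Hôpital's rule, $v(-\infty)=-m(-\infty)$ is finite. It is positive because $v$ decreases.

Replacing $G(t)$ by $G(ct)$, with $c>0$, preserves $\mathcal L$ and L-3. It also preserves ratios of values of $\Psi$, after the arguments are rescaled.

Write $v_i=v(t_i)$, and similarly $\rho_i$ and $m_i$. Put
$$Z=\frac V{1-P}=V+\Psi,\qquad C_\alpha=\frac{W_\alpha}{1-\Pi_\alpha}=W_\alpha+H_\alpha .$$
The next two lemmas refine the derivative estimates of Balakrishnan and Zhao (2013) and Masoumifard (2019). The device of moving extreme coordinates together is also used there; see Bon and Păltănea (2006).

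**Lemma A.1.** *Let $\beta\ne0$ satisfy $\beta_i\le\alpha_i$ and $\beta_i\in\{0\}\cup[1,\infty)$. Then $C_\alpha\ge C_\beta$ on $(0,1)^n$. If $t_1=\min t_i$ and $u_i=1-G(t_i)$, then*
$$Z-\sum_i\beta_iv_i\ge\rho_1H_\beta(\mathbf u).\tag{5}$$

**Proof.** Let $w=W_\alpha-W_\beta$. Then $\Pi_\alpha\ge\Pi_\beta e^{-w}\ge\Pi_\beta(1-w)$. Bernoulli's inequality gives $1/\Pi_\beta\ge1+W_\beta$. Therefore
$$1-\Pi_\alpha\le1-\Pi_\beta+w\Pi_\beta\le(1-\Pi_\beta)W_\alpha/W_\beta,$$
which is the first claim. Next, $v_i=\rho_io_i\ge\rho_1o_i$ and $P=\Pi_\alpha$. Thus
$$Z-\sum_i\beta_iv_i=\sum_i\Big(\frac{\alpha_i}{1-P}-\beta_i\Big)v_i\ge\rho_1(C_\alpha-W_\beta),\tag{6}$$
and (5) follows. $\square$

**Lemma A.2.** *Suppose all $\alpha_i\ge1$. If $t_i$ is a smallest coordinate, then $\partial_i\Psi\ge0$. If $i\neq j$ and $t_i\le t_j$, then $\alpha_i^{-1}\partial_i\Psi\ge\alpha_j^{-1}\partial_j\Psi$ in each of these cases:*

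(i) *$m_i\le0$;*

(ii) *$t_i$ is a smallest coordinate and L-3 holds;*

(iii) *$t_i$ is a smallest coordinate, $\alpha_i\ge3/2$ and $\alpha_i+\alpha_j\ge3$.*

**Proof.** By (4),
$$\alpha_i^{-1}\partial_i\log\Psi=v_i(Z-v_i-m_i)/V.$$
At a smallest coordinate, (5) with $\beta$ the $i$th unit vector gives $Z-v_i\ge\rho_i\ge m_i$. This proves the first claim. Also,
$$V(\alpha_i^{-1}\partial_i-\alpha_j^{-1}\partial_j)\log\Psi=(v_i-v_j)(Z-v_i-v_j-m_i)+v_j(m_j-m_i).$$
It therefore suffices to prove $Z-v_i-v_j\ge m_i$. This is immediate in case (i).

In case (ii), use (5) and $u_j\le u_i$:
$$Z-v_i-v_j\ge\rho_i\Big(1-\frac{u_iu_j}{u_i+u_j-u_iu_j}\Big)\ge\rho_i\frac{2(1-u_i)}{2-u_i}\ge m_i.$$

In case (iii), take $\beta_i=\min(\alpha_i,2)$, $\beta_j=3-\beta_i$ and all other entries zero. Then $\sigma=W_\beta/3\ge(o_i+o_j)/2$. The weighted arithmetic–geometric mean inequality gives $1/\Pi_\beta\le(1+\sigma)^3$, so
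$$H_\beta\ge(1+\sigma+\sigma^2/3)^{-1}\ge1-\sigma.$$
Consequently $C_\alpha\ge C_\beta\ge1+2\sigma\ge1+o_i+o_j$. Now apply (6) to the vector with ones in positions $i,j$ and zeros elsewhere. It gives $Z-v_i-v_j\ge\rho_i\ge m_i$. $\square$

**Proof of Lemma 2.1.** Put $t_*=\min t_i$. Suppose first that $m(t_*)\le0$. Choose $i,j$ with $s_i<t_i$ and $s_j>t_j$. Move these two coordinates towards their targets, keeping the weighted sum fixed, until one arrives. During the move $s_i\le t_*\le s_j$, so $\Psi$ does not decrease, by Lemma A.2(i). Repeating this gives $\Psi(\mathbf s)\le\Psi(\mathbf t)$, contrary to assumption.

Hence $m(t_*)>0$, and we rescale so that $m(t_*)=1$. Put $v_*=v(t_*)$. By (4), $v'(t_*)<0$, so $v_*-v(t)$ has the sign of $t-t_*$.

*Step 1: matching Pareto components.* Let $d_i=s_i-t_i$ and
$$u_i=\frac{v(t_i)}{1+v(t_i)},\qquad \hat v_i(d)=\frac{u_ie^{-d}}{1-u_ie^{-d}}\quad(d>\log u_i).$$
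Then $\hat v_i(0)=v(t_i)$ and $\hat v_i'=-\hat v_i(1+\hat v_i)$. Define
$$\Delta_i(d)=v_*-v(t_i+d),\qquad B_i(d)=\int_0^d\Delta_i,\qquad E_i(d)=-\int_0^d\Delta_i^2 .$$
Define $\hat\Delta_i,\hat B_i,\hat E_i$ in the same way from $\hat v_i$.

Equation (4) can be written as
$$v'=-v_*(1+v_*)+(1+2v_*)\Delta_i-\Delta_i^2-v(m-1).$$
Since $\mathbf s$ is a spread, $\int_{t_i}^{s_i}v(m-1)\ge0$ for each $i$, and $\sum\alpha_id_i=0$. It follows that
$$\log\frac{P(\mathbf s)}{P(\mathbf t)}=-\sum_i\alpha_iB_i(d_i),\qquad
V(\mathbf s)-V(\mathbf t)\le\sum_i\alpha_i\{(1+2v_*)B_i(d_i)+E_i(d_i)\}.\tag{7}$$
For the Pareto components, both corresponding relations are equalities, for any displacements whose weighted sum is zero.

*Step 2: one coordinate at a time.* Suppose $d_i\ne0$. On the side of $0$ containing $d_i$, both $B_i$ and $\hat B_i$ increase strictly with $|d|$. Moreover, $\hat B_i$ tends to infinity at the end of its domain on that side. Thus there is a unique $\hat d_i$, of the same sign as $d_i$, with $\hat B_i(\hat d_i)=B_i(d_i)$.

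Regard $v(t_i+\cdot)$ and $\hat v_i$ as functions of the common parameter $B\in[0,B_i(d_i)]$, given by $B_i$ and $\hat B_i$ respectively. Let
$$\Omega(w)=\int_{v(t_i)}^w\frac{z-v_*}{z(1+z)}\,dz .$$
The two differential equations give
$$\frac{d\,\Omega(v)}{dB}=\frac{v+m}{v+1},\qquad \frac{d\,\Omega(\hat v_i)}{dB}=1 .$$
If $d_i>0$, then $m\ge1$, so $\Omega(v)\ge\Omega(\hat v_i)$. Both arguments lie in $(0,v_*]$, where $\Omega$ is strictly decreasing. If $d_i<0$, then $m\le1$, so $\Omega(v)\le\Omega(\hat v_i)$. Both arguments then lie in $[v_*,\infty)$, where $\Omega$ is strictly increasing.

In either case $v\le\hat v_i$. So $\Delta_i\ge\hat\Delta_i$ at each $B>0$, and these two numbers have the same sign. Since $d_i=\int dB/\Delta_i$ and $E_i(d_i)=-\int\Delta_i\,dB$, we conclude that
$$d_i\le\hat d_i,\qquad E_i(d_i)\le\hat E_i(\hat d_i).$$
When $d_i=0$, put $\hat d_i=0$.

*Step 3: restoring the constraint.* We now have $\sum\alpha_i\hat d_i\ge0$. Fix $l$ with $d_l<0$. For $\theta\in[0,1]$, multiply each positive $\hat d_i$ by $\theta$, and decrease $\hat d_l$ just enough to keep $\sum\alpha_i\hat B_i$ unchanged. This is possible because $\hat B_l$ is unbounded.

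The weighted sum of the displacements is continuous in $\theta$. It is nonnegative at $\theta=1$ and negative at $\theta=0$. Let $d_i'$ be the displacements at a value of $\theta$ where it vanishes. Each $\hat E_i$ is decreasing and $d_i'\le\hat d_i$. Therefore
$$\sum\alpha_i\hat B_i(d_i')=\sum\alpha_iB_i(d_i),\qquad \hat E_i(d_i')\ge E_i(d_i).$$

Put $u_i'=u_ie^{-d_i'}$. Properties (i) and (ii) hold by construction. By (7) and its Pareto counterpart,
$$\pi:=\frac{P(\mathbf s)}{P(\mathbf t)}=\frac{\Pi_\alpha(\mathbf u')}{\Pi_\alpha(\mathbf u)}\le1,\qquad V(\mathbf t)=W_\alpha(\mathbf u),\qquad V(\mathbf s)\le W_\alpha(\mathbf u').$$
Also, $\rho(t_i)\ge m(t_i)\ge1$ gives $1-u_i\le G(t_i)$. Hence $\Pi_\alpha(\mathbf u)\le P(\mathbf t)$. Finally,
$$\frac{\Psi(\mathbf s)}{\Psi(\mathbf t)}=\pi\,\frac{V(\mathbf s)}{V(\mathbf t)}\,\frac{1-P(\mathbf t)}{1-\pi P(\mathbf t)},$$
and $(1-z)/(1-\pi z)$ decreases in $z\in(0,1)$. This proves (iii). $\square$

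**Proof of Lemma 2.2.** (i) Let $u'$ increase from $u$ to $1$, with $y'=y(u/u')^{1/\gamma}$. Denote the odds of $u',y'$ by $a'\ge b'$. For a constant $c$, put $\Phi=\Pi(W+c)$. Then $H\le c$ if and only if $\Phi\le c$. With $\ell=\log u'$, differentiation gives
$$\frac{d\Pi}{d\ell}=-\Pi(a'-b'),\qquad \frac{d\Phi}{d\ell}=\Pi(a'-b')\{1-c-(\gamma-1)b'\}.\tag{8}$$
The expression in braces increases with $\ell$, so $\Phi$ is bounded by the larger of its endpoint values. As $u'\to1$, we have $\Pi\to0$, and both $\Phi$ and $H$ tend to $(1-yu^{1/\gamma})^\gamma$. Take $c$ to be the larger of this number and $H_{(1,\gamma)}(u,y)$.

(ii) Put
$$c=\max\{H_\alpha(u,\dots,u),\,(1-u^{A/(A-1)})^{A-1}\}.$$
This number depends only on $A$ and $u$. Let $\mathcal S_n$ be the set of pairs $(\alpha,\mathbf u')$ satisfying the assumptions with these values of $A$ and $u$. On $\mathcal S_n$ we have $u_i'\ge u^A$ and
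$$H=\frac1{1-\Pi}\sum_i\alpha_iu_i'(1-u_i')^{\alpha_i-1}\prod_{j\ne i}(1-u_j')^{\alpha_j}.$$

Consider a convergent sequence in $\mathcal S_n$ with $u_1'\to1$. Then $\Pi$ and all terms with $i\ne1$ tend to zero. The first term also tends to zero unless $\alpha_1\to1$. In that case its upper limit is at most $(1-u^{A/(A-1)})^{A-1}$, by Jensen's inequality for the concave function $\log(1-e^\ell)$. Hence $\{H\ge c'\}$ is a compact subset of $\mathcal S_n$ for each $c'>c$.

Suppose $H>c$ somewhere, and maximize $H$ with that $\alpha$ fixed. In the variables $\ell_i=\log u_i'$, the Lagrange equations are
$$o_i(1+o_i-C)=\nu\qquad\text{for all }i,$$
where $C=C_\alpha(\mathbf u')$ and $\nu$ is a constant. So the $o_i$ take at most two values. They take exactly two because $H>c$. Merging equal coordinates gives a point of $\mathcal S_2$ with $H>c$.

Now maximize $H$ over all of $\mathcal S_2$, and label the maximizer so that $o_1>o_2$. The Lagrange equations hold again. Freeze $C$ and $\nu$ at their values there, and put
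$$\phi(\ell)=o-C\log(1+o)-\nu\ell,\qquad o=\frac{e^\ell}{1-e^\ell}.$$
Then $\phi'=(o-o_1)(o-o_2)$, so $\phi(\ell_1)<\phi(\ell_2)$. For any variation within $\mathcal S_2$,
$$W\,d\log H=d\sum_i\alpha_i\phi(\ell_i)=\{\phi(\ell_1)-\phi(\ell_2)\}\,d\alpha_1 .$$
If $\alpha_1>1$, we could increase $H$ by decreasing $\alpha_1$ and adjusting $\alpha_2$ and $\ell_2$. Thus $\alpha_1=1$. Part (i) with $y=u$ now gives $H\le c$, a contradiction. $\square$

**Proof of Lemma 2.3.** Write $\gamma=A-1$, $\eta=u^{1/\gamma}$, $a=u/(1-u)$ and $b=y/(1-y)$. The symbols $R,H,\Pi$ refer to the point $(u,y)$ and the exponents $(1,\gamma)$.

*Step 1: a bound for $R-1$.* We first show that
$$1-H\le\gamma\delta,\qquad \delta=\frac{uy}{u+y-uy}.\tag{9}$$
Let $J(\tau)=(1-u\tau)(1-y\tau)^\gamma$. Integration by parts gives $1-H=\int_0^1\tau J''\big/\int_0^1(-J')$. The weights
$$\omega_1=(1-y\tau)^{\gamma-1},\qquad \omega_2=(\gamma-1)y(1-u\tau)(1-y\tau)^{\gamma-2}$$
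are nonnegative and decreasing, because $y\le u$. Hence $\int_0^1\tau\omega_j\le\frac12\int_0^1\omega_j$. Moreover,
$$-J'=\omega_1(u+y-2uy\tau)+\omega_2(1-y\tau),\qquad \tau J''/\gamma=2uy\tau\,\omega_1+y\tau\,\omega_2 .$$
Comparing corresponding integrals gives $(1-H)/\gamma\le\max\{\delta,y/(2-y)\}=\delta$. This is (9).

Next, integrate (8) with $c=H$. Since $b'\ge y\eta/(1-y\eta)$ along the path,
$$R-1\le\frac\Pi H\Big\{1-H-(\gamma-1)\frac{y\eta}{1-y\eta}\Big\}.$$
Lemma A.1 gives $\Pi/H=1/C_{(1,\gamma)}\le1/C_{(1,1)}=(u+y-uy)/(a+b)$. Combining this with (9) yields
$$R-1\le\frac{uy}{a+b}\Big[1+(\gamma-1)\frac{1-\zeta}{1-y\eta}\Big]_+,\qquad \zeta=\eta\,\frac{u+y}u .\tag{10}$$

*Step 2: the constant $9/8$.* Let $z=2uy/(u+y)$, so that $y\le z\le(u+y)/2$. Convexity of the odds function gives $a+b\ge(u+y)/(1-z)$. Thus $uy/(a+b)\le z(1-z)/2\le1/8$, which settles the case $\zeta\ge1$.

If $\zeta<1$, then (10) and $1-z\le1-y\eta$ give
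$$2(R-1)\le z(1-z)+(\gamma-1)z(1-\zeta).\tag{11}$$
Put $z_1=z\eta^{1-\gamma}=2\eta(1-\eta/\zeta)$. We claim that
$$1-\zeta\le2(1-\eta)(1-2z_1).\tag{12}$$
For $\eta\le1/2$, this follows from the identity $1-2z_1=1-\zeta+(\zeta-2\eta)^2/\zeta$. For $\eta>1/2$, the inequality $1/\zeta\ge2-\zeta$ gives $1-2z_1\ge(2\eta-1)^2+4\eta^2(1-\zeta)$. Since $1-\eta\ge1-\zeta$,
$$(1-\eta)(1-2z_1)\ge(1-\zeta)\{1-4\eta(1-\eta)^2\}\ge(1-\zeta)/2 .$$
This proves (12), and in particular $z_1<1/2$.

We also have $(\gamma-1)z(1-\eta)\le z\log(z_1/z)\le z_1-z$. Therefore
$$(\gamma-1)z(1-\zeta)\le4(z_1-z)(\tfrac12-z_1)\le(\tfrac12-z)^2 .$$
Substitution in (11) gives $R\le9/8$. Finally, $R_1(u,u)=(1+u)(2-u)/2$ equals $9/8$ at $u=1/2$.

*Step 3: the size of $K_A$.* Uniformly as $\gamma u\to0$,
$$R_\gamma(u,u)=(1-u\eta)^\gamma\int_0^1(1+a\tau)^\gamma d\tau=1+\gamma\eta^\gamma(\tfrac12-\eta)+O(\gamma^2u^2).\tag{13}$$
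Letting $u\to0$ with $\gamma$ fixed shows that $K_A>1$.

When $y=u$, we have $\zeta=2\eta$. By (10), $R>1$ then requires $(\gamma-1)(2\eta-1)<1$. As $\gamma\to\infty$, this forces $u=O(2^{-\gamma})$, and the error in (13) is $O(\gamma^24^{-\gamma})$. The term $\gamma\eta^\gamma(\frac12-\eta)$ is largest at $\eta=\gamma/(2A)$, where it equals $2^{-A}(1-1/A)^A$. Hence $K_A-1\sim2^{-A}/e$.

*Step 4: the size of $M_A$.* Put $L=\log(1/u)=\log(1+1/a)$ and $w=\gamma b$. Then $bL\le aL\le1$ and $aL^2\le2c_0$. We have
$$R=\{1+b(1-\eta)\}^\gamma\,\frac{a+1-(1+b)^{-\gamma}}{a+w}\le e^{bL}\,\frac{a+1-e^{-w}}{a+w}.\tag{14}$$
Fix $L$ and take $b=aL/\gamma^2$. The logarithms of the two factors in the exact formula are $(aL^2+o(1))/\gamma^2$ and $-(aL^2/2+o(1))/\gamma^2$. Optimizing over $L$ gives $\liminf\gamma^2(M_A-1)\ge c_0$.

For the upper bound, assume $R>1$. If $a\le\gamma^{-3}$, then $\log R\le aL=o(\gamma^{-2})$. Otherwise $L=O(\log\gamma)$. In that case (14) gives $a+w<e(a+1)$, so $(a+w)L=O(\log\gamma)$. Since $w-1+e^{-w}\ge w^2/(2+w)$, (14) also gives
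$$0<\log R\le\frac{wL}\gamma-\frac{w^2}{(2+w)(a+w)}\le\frac{(2+w)(a+w)L^2}{4\gamma^2}.$$
The last step is the arithmetic–geometric mean inequality. Positivity of the middle expression implies $w/(2+w)<(a+w)L/\gamma$, so $w=O(\gamma^{-1}\log\gamma)$. The right side is therefore at most $(c_0+o(1))/\gamma^2$, uniformly in $(u,y)$. $\square$

**Proof of Theorem 3.1.** Let $s_i=\log(\lambda_ix)$ and $t_i=t_*=\log(\lambda x)$. Since $v$ decreases,
$$\log\frac{P(\mathbf s)}{P(\mathbf t)}=\sum_i\alpha_i\int_{t_i}^{s_i}v\le v(t_*)\sum_i\alpha_i(s_i-t_i).\tag{15}$$
As $x\to0$, the left side tends to $v(-\infty)\sum\alpha_i(s_i-t_i)$. This proves the criterion for the usual stochastic order, for all positive exponents.

By Lemma A.2 with a single coordinate of exponent $A$, the hazard rate of $Y_{n:n}$ increases with $\lambda$. We may therefore assume $\lambda=\lambda_{wg}$. Then $\mathbf s$ is a spread of the constant vector $\mathbf t$. Lemmas 2.1, 2.2(ii) and 2.3 give the bound.

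For the Lomax baseline, $G(t/k)\to1-e^{-t}$ and $\rho(t/k)/k\to1$ as $k\to0$, for each $t>0$. Hence
$$k^{-1}\Psi(-k^{-1}\log u_1,\dots,-k^{-1}\log u_n)\longrightarrow H_\alpha(\mathbf u).\tag{16}$$
Suppose $\alpha_1=1$, and choose $u'(y')^{A-1}=u^A$. Take $x=1$, $\lambda=u^{-1/k}$, $\lambda_1=(u')^{-1/k}$ and $\lambda_i=(y')^{-1/k}$ for $i>1$. Let $k\to0$ and then $u'\to1$. By Lemma 2.2(i), the ratio of hazard rates tends to $R_{A-1}(u,u)$. Thus $K_A$ is best possible. $\square$

**Proof of Theorem 3.2.** As above, it suffices to prove the hazard rate order when $\lambda=\lambda_{wg}$. Merge equal coordinates of $\mathbf s$. Move the smallest and largest towards each other, keeping the weighted sum fixed, until two coordinates coincide. By Lemma A.2(iii) in case (i), and Lemma A.2(ii) in case (ii), $\Psi$ does not decrease. Merging preserves the assumptions on the exponents. After at most $n-1$ such moves we reach $\mathbf t$, so $\Psi(\mathbf s)\le\Psi(\mathbf t)$.

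Now take a Lomax baseline with $k<1$. Fix positive $z_i$ with $\prod z_i^{\alpha_i}=1$, put $s_i=-k^{-1}\log(\varepsilon z_i)$, and let $\varepsilon\to0$. Then $\rho(s_i)=k+O(\varepsilon^{1/k})=k+o(\varepsilon)$, and the survival odds are $o_i=\varepsilon z_i+o(\varepsilon)$. The expansion
$$\prod_i(1+o_i)^{\alpha_i}-1=W+\tfrac12\Big(W^2-\sum_i\alpha_io_i^2\Big)+O(\varepsilon^3)$$
gives
$$\Psi(\mathbf s)=k\{1-\tfrac12\varepsilon Q(\mathbf z)+o(\varepsilon)\},\qquad Q(\mathbf z)=\sum\alpha_iz_i-\frac{\sum\alpha_iz_i^2}{\sum\alpha_iz_i}.\tag{17}$$
The homogeneous system with $\lambda=\lambda_{wg}$ corresponds to $\mathbf z=(1,\dots,1)$. Thus (1) fails whenever some admissible $\mathbf z$ has $Q(\mathbf z)<A-1$.

If $n=2$ and $\alpha_1=\alpha_2$, then $Q=(\alpha_1-1)\sigma+2/\sigma$, where $\sigma=z_1+z_2\ge2$. Its derivative at $\sigma=2$ is $\alpha_1-3/2$, which is negative by assumption. $\square$

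**Proof of Theorem 3.3.** Rescale so that $c=1$. Put $\sigma=e^t/(1+e^t)$ and $\Lambda=(1+e^t)^{1/q}-1$. Then
$$G=1-e^{-\Lambda},\qquad \rho=\sigma(1+\Lambda)/q,\qquad m=\sigma\Lambda/q+\sigma-1 .$$
So $m$ increases from $-1$, and
$$m\le\frac{\rho\Lambda}{1+\Lambda}\le\rho G\le\frac{2\rho G}{1+G}.$$
Theorem 3.2(ii) gives the first claim.

As $q\to\infty$, we have $G(qt)\to G_\infty(t)=1-\exp(1-e^t)$ and $q\rho(qt)\to e^t$ for $t>0$. Thus, at vectors with positive coordinates, $q\Psi(q\mathbf s)$ tends to the function $\Psi_\infty(\mathbf s)$ built from $G_\infty$.

Suppose $\alpha_1<1$. Let $s_1\downarrow0$ and $s_i=(A-\alpha_1s_1)/(A-\alpha_1)$ for $i>1$. The weighted mean of the $s_i$ stays equal to $1$, while
$$\Psi_\infty(\mathbf s)\ge\alpha_1G_\infty'(s_1)\,G_\infty(s_1)^{\alpha_1-1}\prod_{i>1}G_\infty(s_i)^{\alpha_i}\to\infty .$$
The ratio of hazard rates is therefore unbounded. The usual stochastic order holds by (15). $\square$

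**Proof of Theorem 3.4.** Rescale so that $c=1$, and again put $\sigma=e^t/(1+e^t)$. Then $1-G=(1-\sigma)^k$, $\rho=k\sigma$ and $m=\rho-(1-\sigma)$. For $k\ge1$,
$$k\sigma(1-\sigma)^{k-1}\le1-(1-\sigma)^k\le1 .$$
Hence $\rho(1-G)\le\rho-m$, that is, $m\le\rho G$. So L-3 holds and Theorem 3.2(ii) applies.

For $k<1$, assume $\alpha_1=1$ and take $\mathbf z=(2^{A-1},\frac12,\dots,\frac12)$. With $w=(A-1)/2$,
$$Q(\mathbf z)<\frac{2z_1w+w^2}{z_1+w}<2w=A-1 .$$
By (17), the equivalence fails. $\square$

**Proof of Theorem 4.1.** Merge equal components, so that
$$\alpha=(p,n-p),\qquad \mathbf s=(\log(\lambda x),\log(\lambda^*x)),\qquad \mathbf t=(\log(\mu x),\log(\mu^*x)).$$
By (2), inequality (15) holds with $t_*=t_1$. The criterion for the usual stochastic order follows as before.

Assume (3). Increase $\lambda$ to $\mu(\mu^*/\lambda^*)^{(n-p)/p}$, which is at most $\mu$. By Lemma A.2, this can only increase $r_{X_{n:n}}$. We may thus assume equality in (3), so that $\mathbf s$ is a spread of $\mathbf t$.

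In part (i), Lemma A.2(iii) or (ii) shows that $\Psi$ increases along the segment from $\mathbf s$ to $\mathbf t$. In part (ii), the bound follows from Lemmas 2.1, 2.2(i) and 2.3.

For sharpness, take $y,u,u',y'$ as in Lemma 2.2(i) with $\gamma=n-1$. Use the Lomax baseline with
$$(\lambda,\mu,\mu^*,\lambda^*)=\big((u')^{-1/k},\,u^{-1/k},\,y^{-1/k},\,(y')^{-1/k}\big).$$
These parameters satisfy (2) and (3). Let $k\to0$ and then $u'\to1$. By (16), the ratio of hazard rates at $x=1$ tends to $R_{n-1}(u,y)$. $\square$

**Proof of Remark 2.1.** Conditions (a) and (b) say that $v$ decreases and $v+m$ increases. Hence $m$ increases, and it is continuous because it is a monotone derivative. Slow variation of $h$ forces the monotone function $xh'(x)/h(x)$ to tend to $0$ at the origin. Thus $F\in\mathcal L$.

Put $U=-\log G(t)=\int_t^\infty v$. By (4) and (b),
$$v(t)=\int_t^\infty v(v+m)\ge\{v(t)+m(t)\}U.$$
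Since $v=\rho(e^U-1)$ and $e^{2U}(1-U)\le1+U$,
$$m\le\rho\,\frac{(e^U-1)(1-U)}U\le\frac{2\rho}{e^U+1}=\frac{2\rho G}{1+G}.$$
This is L-3.

For the generalized gamma baseline,
$$1/v(t)=\int_0^1z^{\beta-1}\exp\{(1-z^c)e^{ct}\}\,dz.$$
This function is increasing, and it is log-convex by Hölder's inequality. Since $v+m=(\log(1/v))'$, both (a) and (b) hold. $\square$
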